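\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FT}{\mathcal{FT}_{\le\mathfrak{r}}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\journalname{}

\begin{document}

\title{Best approximation in tree-based tensor formats without reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study best approximation by tensors of bounded tree-based rank in real tensor spaces that need not be reflexive. For a norm between the injective and projective norms and a non-vacuous rank bound, best approximations exist for all equivalent norms if and only if the factors are reflexive and the tensor product map is weakly sequentially continuous. This gives the exact form of a theorem of Falc\'o, Hackbusch and Nouy, which we show needs an additional hypothesis. For uniform crossnorms, we prove existence whenever the factors have the metric approximation property and are $1$-complemented in their biduals. For a separable factor with the metric approximation property, this complementation is also necessary if norms that are uniform in that factor only are admitted. Finally, for tensors with measurable factors, we prove existence in $L^p(\mu)$ for $0<p\le\infty$ and every $\sigma$-finite measure $\mu$ equivalent to a product of probability measures.
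\end{abstract}

\section{Introduction}

Tree-based tensor formats, which comprise the Tucker, Hierarchical Tucker and Tensor Train formats, are standard approximation sets for functions of many variables \cite{Hackbusch}. Algorithms in these formats minimise an error over the set $\FT$ of tensors with tree-based rank at most $\mathfrak r$. It is therefore important to know when the minimum is attained.

Falc\'o and Hackbusch \cite{FH} approached this question through minimal subspaces, for reflexive tensor spaces whose norm dominates the injective norm and for certain intersections of such spaces. The final theorem of Falc\'o, Hackbusch and Nouy \cite[Theorem 5]{FHN} treats a general tree with a norm at each vertex. It states that $\FT$ is weakly closed, and that best approximations exist, if the tensor space is reflexive and the norm at each interior vertex dominates the injective norm of its sons. Ali and Nouy \cite{AN} proved the Tucker case in $H^1$. Outside reflexive spaces, existence is classical for operators into a dual space with the operator norm \cite{DMS}, and Garkavi \cite{Garkavi} used norm-one projections from the bidual to obtain optimal finite-dimensional subspaces. Petitjean \cite{Petitjean} proved that the elementary tensors are weakly closed in a projective product of two spaces, one of which has the approximation property.

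The theorem of \cite{FHN} first has to be corrected. Example~\ref{counter} satisfies all its hypotheses and neither of its conclusions, because a non-zero element of a completed tensor space may have trivial minimal subspaces. Theorem~\ref{closure} shows that such elements are the only obstruction to weak closedness. They do not occur in the usual Lebesgue and Sobolev spaces.

We then go beyond the corrected theorem in three ways. Its hypotheses are unchanged when the norm is replaced by an equivalent one, and Theorem~\ref{isomorphic} finds the weakest hypothesis of this kind for norms between the injective and projective ones. If the rank bound is not vacuous, it is that the factors be reflexive and the tensor product map weakly sequentially continuous. The tensor space itself need not be reflexive.

Next, Theorem~\ref{uniform} removes the reflexivity of the factors when the norm is a uniform crossnorm. It suffices that they have the metric approximation property and be $1$-complemented in their biduals, as $L^1$ and $L^\infty$ are. One factor may instead be any reflexive space, with no uniformity in that direction. Theorem~\ref{converse} shows that, among separable spaces with the metric approximation property, this existence statement characterises $1$-complementation in the bidual.

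Lastly, Theorem~\ref{loss} and Corollary~\ref{Lp} give best approximations with measurable factors in $L^p(\mu)$, $0<p\le\infty$, when $\mu$ is $\sigma$-finite and equivalent to a product of probability measures. Here there may be no non-zero continuous product functional, and the error need not be convex.

Section~\ref{sec:alg} collects the algebraic facts, and Section~\ref{sec:top} studies the weak closure of $\FT$. The three existence results occupy Sections~\ref{sec:iso}, \ref{sec:unif} and~\ref{sec:Lp}.

\section{Algebraic tensors with bounded tree-based rank}\label{sec:alg}

\subsection{Definitions and notation}

All spaces are real. Let $D=\{1,\ldots,d\}$ with $d\ge2$, let $V_1,\ldots,V_d$ be non-zero vector spaces, and let $\bV_\alpha={}_a\bigotimes_{j\in\alpha}V_j$ be the algebraic tensor product, for $\emptyset\ne\alpha\subset D$. For $\alpha\ne D$ put $\alpha^c=D\setminus\alpha$. The \emph{minimal subspace} $U^{\min}_\alpha(\bv)$ of $\bv\in\bV_D$ is the smallest subspace $U\subset\bV_\alpha$ with $\bv\in U\otimes_a\bV_{\alpha^c}$. Its dimension is the rank of $\bv$ as a tensor of order two in $\bV_\alpha\otimes_a\bV_{\alpha^c}$, and $\bv\in{}_a\bigotimes_jU_j^{\min}(\bv)$ (see \cite{Hackbusch}).

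\begin{definition}
A \emph{dimension partition tree} $T_D$ is a tree of subsets of $D$ with root $D$, whose leaves are the singletons, and in which the sons of every other vertex form a non-trivial partition of it. Given positive integers $\mathfrak r=(r_\alpha)_{\alpha\in T_D}$, put
\[
\FT=\FT(\bV_D)=\{\bv\in\bV_D:\dim U_\alpha^{\min}(\bv)\le r_\alpha\text{ for all }\alpha\in T_D\setminus\{D\}\}.
\]
The set of \emph{cores} is $\mathcal C=\FT(\R^{r_1}\otimes\cdots\otimes\R^{r_d})$.
\end{definition}

Unless stated otherwise, $T_D$ and $\mathfrak r$ are arbitrary. For normed factors, $\|\bv\|_\vee$ denotes the injective norm, that is, the supremum of $|(\bigotimes_j\varphi_j)(\bv)|$ over $\varphi_j\in V_j^*$ with $\|\varphi_j\|\le1$. A \emph{contraction} is a linear map of norm at most one. A subset of a normed space is \emph{proximinal} if every point of the space has a nearest point in it.

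\subsection{Equations and parametrisation}

The following facts are standard. Auerbach bases are used in the same way in \cite{FU}.

\begin{lemma}\label{alg}
\begin{enumerate}
\item[(a)] A tensor product $\bigotimes_jA_j$ of linear maps $A_j:V_j\to W_j$ sends $\FT(\bV_D)$ into $\FT(\mathbf W_D)$.
\item[(b)] Let $F_j$ be a space of linear functionals separating the points of $V_j$, and put $\bF_\alpha={}_a\bigotimes_{j\in\alpha}F_j$. Then $\bv\in\bV_D$ belongs to $\FT$ if and only if
\begin{equation}\label{det}
\det\big[(\varphi_i\otimes\psi_k)(\bv)\big]_{i,k=0}^{r_\alpha}=0
\end{equation}
for all $\alpha\in T_D\setminus\{D\}$, $\varphi_i\in\bF_\alpha$ and $\psi_k\in\bF_{\alpha^c}$. In particular, $\mathcal C$ is closed.
\item[(c)] The set $\FT$ consists of the tensors
\begin{equation}\label{rep}
\bv=\sum_{i_1=1}^{r_1}\cdots\sum_{i_d=1}^{r_d}c_{i_1\ldots i_d}\bigotimes_{j=1}^dx_{j,i_j},\qquad c\in\mathcal C,\quad x_{j,i}\in V_j.
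\end{equation}
For normed factors one can take $\|x_{j,i}\|\le1$ and $|c_{i_1\ldots i_d}|\le\|\bv\|_\vee$.
\end{enumerate}
\end{lemma}

\begin{proof}
A tensor product of maps does not increase the rank of a tensor of order two, which gives (a). The spaces $\bF_\alpha$ and $\bF_{\alpha^c}$ separate points, so the bilinear form $(\varphi,\psi)\mapsto(\varphi\otimes\psi)(\bv)$ on their product has rank $\dim U_\alpha^{\min}(\bv)$. This gives (b).

Tensors of the form \eqref{rep} lie in $\FT$ by (a). Conversely, given $\bv\in\FT$, take a basis $(x_{j,i})_i$ of $U_j^{\min}(\bv)$ and biorthogonal functionals on $V_j$, and pad both lists with zeros to length $r_j$. The functionals define maps $B_j:V_j\to\R^{r_j}$, and \eqref{rep} holds with $c=(\bigotimes_jB_j)\bv\in\mathcal C$. In the normed case use Auerbach bases and norm-preserving extensions of their biorthogonal functionals. \qed
\end{proof}

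\section{Topological tensor spaces and the weak closure of $\FT$}\label{sec:top}

In Sections~\ref{sec:top}--\ref{sec:unif} the $V_j$ are Banach spaces, $\|\cdot\|$ is a norm on $\bV_D$, and $\bX$ is the completion. Continuous maps on $\bV_D$ and their extensions to $\bX$ are denoted by the same symbol. We use two conditions, neither of which involves the tree.
\begin{enumerate}
\item[(R)] $\|\cdot\|_\vee\lesssim\|\cdot\|$ and $\|\bigotimes_jx_j\|\lesssim\prod_j\|x_j\|$.
\item[(S)] There are subspaces $F_j\subset V_j^*$, separating the points of $V_j$, such that $id_j\otimes\psi:\bV_D\to V_j$ is continuous for all $j\in D$ and $\psi\in\bF_{D\setminus\{j\}}$.
\end{enumerate}
Condition (R) says that, up to constants, the norm lies between the injective and projective norms. If both constants are one, it is a \emph{reasonable crossnorm}. The first inequality in (R) implies (S) with $F_j=V_j^*$, and we always make this choice under (R). The assumptions of \cite[Section 4]{FHN} are the two inequalities in (R) at each interior vertex, relative to its sons. They imply (R) by induction from the leaves to the root.

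\begin{definition}
Under (S) the functionals in $\bF_D$ are continuous, and we put
\[
\bN=\{\bz\in\bX:\varphi(\bz)=0\text{ for all }\varphi\in\bF_D\}.
\]
\end{definition}

Although $\bN\cap\bV_D=\{0\}$, the space $\bN$ may be non-zero.

\begin{example}\label{counter}
Let $d=2$ and $V_1=V_2=\ell^2$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, define
\[
\tau(x\otimes y)=\sum_{n\ge1}\frac n{n+1}x_ny_n,\qquad\|\bv\|=\max\{\|\bv\|_2,|\tau(\bv)|\}.
\]
This is a reasonable crossnorm. The space $\bX$ is the closure of the graph of $\tau$ in the product of a Hilbert space with $\R$, so it is reflexive. The elementary tensors $e_n\otimes e_n$ converge weakly to $\bz=(0,1)\in\bN\setminus\bV_D$. Hence the set of tensors of rank at most $r$ is not weakly closed for any $r\ge1$.

If $\bu\ne0$ has rank at most $r$ and singular values $\sigma_i$, then $|\tau(\bu)|<\sum_i\sigma_i\le\sqrt r\,\|\bu\|_2$. Therefore
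\[
(1+\sqrt r)\,\|\bz-\bu\|\ge\sqrt r\,\|\bu\|_2+1-\tau(\bu)>1.
\]
Also $\|\bz\|=1$. On the other hand, the distance from $\bz$ to $(r+\sqrt r)^{-1}\sum_{i=n+1}^{n+r}e_i\otimes e_i$ tends to $(1+\sqrt r)^{-1}$. Thus $\bz$ has no best approximation of rank at most $r$.
\end{example}

This contradicts \cite[Theorem 5]{FHN}, as well as the Tucker version stated in \cite[Proposition 1]{FN}. The argument with minimal subspaces bounds their dimensions for a weak limit, but does not show that the limit is algebraic. What can be concluded is the following.

\begin{theorem}\label{closure}
Assume (S). The weak closure of $\FT$ is contained in $\FT+\bN$. In particular, $\FT$ is weakly closed if $\bN=\{0\}$, and it is then proximinal if $\bX$ is reflexive.

If $d=2$ and (R) holds, the weak closure equals $\FT+\bN$, so that $\FT$ is weakly closed if and only if $\bN=\{0\}$.
\end{theorem}

\begin{proof}
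Let $\bz$ be in the weak closure. The determinants \eqref{det} are weakly continuous, so they vanish at $\bz$. Taking $\alpha=\{j\}$ and using that $F_j$ separates points, we see that
\[
U_j=\{(id_j\otimes\psi)(\bz):\psi\in\bF_{D\setminus\{j\}}\}\subset V_j
\]
has dimension at most $r_j$. Choose a projection $Q_j=\sum_i\varphi_{j,i}(\cdot)x_{j,i}$ onto $U_j$ with $\varphi_{j,i}\in F_j$, and put
\[
\bu=\sum_{i_1,\ldots,i_d}\Big(\bigotimes_j\varphi_{j,i_j}\Big)(\bz)\,\bigotimes_jx_{j,i_j}\in\bV_D.
\]
For $\varphi_k\in F_k$, the value $(\bigotimes_k\varphi_k)(\bz)$ is unchanged when $\varphi_j$ is replaced by $\varphi_j\circ Q_j\in F_j$, because these functionals agree on $U_j$. Making all $d$ replacements gives $(\bigotimes_k\varphi_k)(\bz)=(\bigotimes_k\varphi_k)(\bu)$. So $\bz-\bu\in\bN$. Consequently $\bu$ satisfies \eqref{det} and lies in $\FT$. This proves the first part, since non-empty weakly closed subsets of a reflexive space are proximinal.

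Now let $d=2$ and assume (R). Take $\bu=\sum_{i=1}^rx_i\otimes y_i$ with $r=\min\{r_1,r_2\}$, an element $\bz\in\bN$, and a finite-dimensional subspace $\Psi\subset\bX^*$. We regard elements of $\Psi$ as bounded bilinear forms. Those of finite rank form a subspace $\Psi_0\subset V_1^*\otimes_aV_2^*$, and they vanish at $\bz$. Choose subspaces $H_j\subset V_j$ of finite codimension such that $\Psi_0$ vanishes on $H_1\otimes_aH_2$, and $\Psi$ vanishes on $H_1\otimes y_1$ and on $x_1\otimes H_2$. Let $\psi_1,\ldots,\psi_k$ be a basis of a complement of $\Psi_0$ in $\Psi$. No non-trivial combination of them has finite rank on $H_1\times H_2$.

Amitsur's lemma \cite{Amitsur} states that if $k$ linear maps have linearly dependent values at every point, then some non-trivial combination of them has finite rank. Hence there is $x\in H_1$ for which the functionals $\psi_i(x\otimes\cdot)$ are independent on $H_2$. Choose $y\in H_2$ with $\psi_i(x\otimes y)=\psi_i(\bz)$ for all $i$. Then
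\[
(x_1+x)\otimes(y_1+y)+\sum_{i=2}^rx_i\otimes y_i\in\FT
\]
agrees with $\bu+\bz$ on $\Psi$. Thus $\bu+\bz$ is in the weak closure. \qed
\end{proof}

\begin{example}
For the Sobolev norm of $W^{m,p}(I_1\times\cdots\times I_d)$, with open intervals $I_j$, take $V_j=W^{m,p}(I_j)$ and $F_j=C_c^\infty(I_j)$. H\"older's inequality gives (S). Moreover $\bN=\{0\}$, since products of test functions separate distributions. This recovers \cite[Theorem 3.3]{AN}, for every tree.
\end{example}

\begin{remark}
For the projective norm on $V^*\otimes_aV$, the condition $\bN=\{0\}$ is equivalent to the approximation property of $V$ (see \cite[Chapter 4]{Ryan}). So the elementary tensors in this projective product are weakly closed exactly when $V$ has that property, and the assumption in \cite{Petitjean} cannot be omitted.
\end{remark}

\section{On the best approximation for all equivalent norms}\label{sec:iso}

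A proper closed subspace is proximinal for all equivalent norms only if it is reflexive; see \cite{Kaufman} for finer results. We need a version for sets that satisfy a polynomial equation in place of a linear one.

\begin{lemma}\label{renorm}
Let $M$ be a subset of a Banach space $X$. Suppose that there are a bounded linear surjection $L:X\to\R^m$ and a non-zero polynomial $p$ vanishing on $L(M)$. If $M$ is proximinal for every equivalent norm, then every bounded sequence in $M$ has a subsequence converging weakly to a point of $M$.
\end{lemma}

\begin{proof}
Suppose that $(u_n)\subset M$ is bounded and has no such subsequence. We first pass to a subsequence for which
\[
K=\bigcap_k\overline{\mathrm{conv}}\{u_n:n\ge k\}
\]
is disjoint from $M$. Countably many functionals separate the points of the closed span of $(u_n)$. Along a subsequence on which they all converge, $K$ has at most one point. If $K=\{u\}$ with $u\in M$, this subsequence does not converge weakly to $u$. A further subsequence then lies in a closed half-space not containing $u$, and for it $K$ is empty.

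We may also assume that $Lu_n\to q$. Choose $w_n\in X$ with $Lw_n=q$ and $\|w_n-u_n\|\to0$. The sequence $(w_n)$ defines the same set $K$.

Let $p_0$ be the non-zero homogeneous part of lowest degree of $y\mapsto p(q+y)$, and take a closed Euclidean ball on which $p_0$ has no zero. As $t\to0$, the function $t^{-\deg p_0}p(q+ty)$ tends to $p_0(y)$ uniformly on this ball. Rescaling the ball, we obtain $h\in\R^m$ and $\rho>0$ such that
\begin{equation}\label{cone}
p(q+ty)\ne0\qquad\text{for }0<t\le2\text{ and }|y-h|\le\rho.
\end{equation}
Choose $v$ with $Lv=q+h$, and put $\delta=\rho/\|L\|$ and $\theta_n=n/(n+1)$. The closed absolutely convex hull of
\[
\{b\in X:\|b\|\le\delta\}\cup\{\theta_n(w_n-v):n\ge1\}
\]
is the unit ball of an equivalent norm $\|\cdot\|'$, and $\limsup_n\|u_n-v\|'\le1$. It remains to prove that $\|u-v\|'>1$ for all $u\in M$.

Otherwise some $u\in M$ satisfies $u-v=\lim_i\big(b_i+\sum_n\lambda_{in}\theta_n(w_n-v)\big)$, where the sums are finite and $\|b_i\|\le\delta(1-\sum_n|\lambda_{in}|)$. Put
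\begin{equation}\label{ti}
t_i=1-\sum_n\theta_n\lambda_{in}=\Big(1-\sum_n|\lambda_{in}|\Big)+\sum_n\big(|\lambda_{in}|-\theta_n\lambda_{in}\big).
\end{equation}
All terms on the right are non-negative. Hence $0\le t_i\le2$, $\|b_i\|\le\delta t_i$, and
\[
u=\lim_i\Big(t_iv+b_i+\sum_n\theta_n\lambda_{in}w_n\Big).
\]
We may assume that $t_i\to t$. Applying $L$ gives $|Lu-q-th|\le\rho t$. Since $p(Lu)=0$, \eqref{cone} forces $t=0$. Therefore $u=\lim_i\sum_n\theta_n\lambda_{in}w_n$.

By \eqref{ti}, the negative $\lambda_{in}$ have total modulus at most $t_i$, and $|\lambda_{in}|\le(n+1)t_i$. For fixed $k$ we may thus discard the terms with $\lambda_{in}<0$ or $n<k$ without changing the limit. The remaining coefficients are non-negative, and their sum tends to one. So $u\in K$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{isomorphic}
Assume (S) and $\FT\ne\bV_D$. The following statements are equivalent.
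\begin{enumerate}
\item[(a)] $\FT$ is proximinal in $\bX$ for every norm equivalent to $\|\cdot\|$.
\item[(b)] Every bounded sequence in $\FT$ has a subsequence converging weakly to an element of $\FT$.
\end{enumerate}
Under (R) they are also equivalent to the following condition, which depends neither on $T_D$ nor on $\mathfrak r$.
\begin{enumerate}
\item[(c)] Every $V_j$ is reflexive, and $\bigotimes_jx_j^n\rightharpoonup\bigotimes_jx_j$ in $\bX$ whenever the sequences $(x_j^n)_n$ converge weakly to $x_j$ in $V_j$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every equivalent norm is weakly lower semicontinuous, so (b) implies (a). Since $\FT\ne\bV_D$, one of the determinants \eqref{det} is not identically zero. It is a non-zero polynomial in finitely many linearly independent continuous functionals. Lemma~\ref{renorm} then shows that (a) implies (b).

Assume (R) and (b). Fixing non-zero vectors in all directions except $j$ gives a closed subspace of $\bX$ that is isomorphic to $V_j$ and contained in $\FT$. By the Eberlein--\v Smulian theorem, $V_j$ is reflexive. If $x_j^n\rightharpoonup x_j$ for all $j$, the sequence $\bigotimes_jx_j^n$ is bounded. Each of its subsequences therefore has a further subsequence with a weak limit in $\bV_D$. This limit agrees with $\bigotimes_jx_j$ on $\bF_D$, and hence equals it. This proves (c).

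Finally, assume (R) and (c). Represent a bounded sequence in $\FT$ by \eqref{rep}, with bounded cores and vectors. Along a subsequence the cores converge in $\mathcal C$ and the vectors converge weakly. By (c), the tensors converge weakly to a tensor of the form \eqref{rep}. \qed
\end{proof}

When $\bX$ is reflexive and (R) holds, the factors are reflexive too. Weak sequential continuity is thus exactly what must be added to the hypotheses of \cite[Theorem 5]{FHN} to obtain existence for all equivalent norms.

\begin{example}
The injective norm on any product of reflexive spaces satisfies (c). Indeed, $\bX$ is a subspace of the continuous functions on the product of the dual unit balls, where bounded pointwise convergent sequences converge weakly. This includes the non-reflexive space of compact operators on $\ell^2$, with any equivalent norm. The projective norm on $\ell^2\otimes_a\ell^2$ does not satisfy (c), since $e_n\otimes e_n$ has trace one.
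\end{example}

\section{On the best approximation for uniform norms}\label{sec:unif}

When (c) fails, existence can only follow from isometric properties of the norm.

\begin{definition}
The norm is \emph{uniform in direction $j$} if $\|(A\otimes id_{D\setminus\{j\}})\bv\|\le\|A\|\,\|\bv\|$ for all $A\in\mathcal L(V_j,V_j)$ and $\bv\in\bV_D$. A \emph{uniform crossnorm} is a reasonable crossnorm that is uniform in every direction.
\end{definition}

A Banach space $V$ has the \emph{metric approximation property} (MAP) if its identity is the pointwise limit of a net of finite-rank contractions. It is \emph{$1$-complemented in its bidual} if there is a contraction $P:V^{**}\to V$ that is the identity on $V$. Both properties hold for $L^p$ over a $\sigma$-finite measure, $1\le p\le\infty$. They also hold for reflexive spaces and separable dual spaces with the approximation property (see \cite{Ryan}).

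\subsection{Existence}

The projection $P$ need not be weak$^*$ continuous, and the norm is not defined on the product of the biduals. We avoid both difficulties by approximating $P$ with operators on $V$.

\begin{lemma}\label{plr}
Let $V$ have the MAP and let $P:V^{**}\to V$ be a contraction. For every finite set $G\subset V^{**}$ there are finite-rank contractions $T_k$ on $V$ with $\|T_k^{**}\xi-P\xi\|\to0$ for all $\xi\in G$.
\end{lemma}

\begin{proof}
Let $\varepsilon=1/k$. Choose a contraction $A$ on $V$, with finite-dimensional range $E$, such that $\|AP\xi-P\xi\|\le\varepsilon$ on $G$. Put $B=AP:V^{**}\to E$ and $H=B^*(E^*)\subset V^{***}$. The principle of local reflexivity for $V^*$ (see \cite[Chapter 5]{Ryan}) provides a linear map $J:H\to V^*$ with $\|J\|\le1+\varepsilon$ and $\xi(Jh)=h(\xi)$ for $h\in H$, $\xi\in G$. As $E$ is finite-dimensional, $JB^*$ is the adjoint of some $T:V\to E$. Then $\|T\|\le1+\varepsilon$ and $T^{**}\xi=B\xi$ on $G$. Take $T_k=T/(1+\varepsilon)$. \qed
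\end{proof}

\begin{theorem}\label{uniform}
Assume (R). Suppose that for every $j\in D$, with at most one exception, $V_j$ has the MAP and is $1$-complemented in its bidual, and the norm is uniform in direction $j$. If there is an exceptional index, suppose that its factor is reflexive. Then for each $\bv\in\bX$ there is $\bu\in\FT$ such that
\[
\|\bv-\bu\|=\min_{\bw\in\FT}\|\bv-\bw\|.
\]
\end{theorem}

\begin{proof}
Let $P_j:V_j^{**}\to V_j$ be the contractive projections, with the identity at the exceptional index. Let $\delta$ be the distance from $\bv$ to $\FT$, and let $(\bu_n)$ be a minimising sequence. Write $\bu_n$ in the form \eqref{rep}, with bounded cores $c^n$ and vectors $x^n_{j,i}$. Along a free ultrafilter $\mathcal U$, the cores converge to some $c\in\mathcal C$ and the vectors converge weak$^*$ to some $\xi_{j,i}\in V_j^{**}$. Put
\[
\bu=\sum_{i_1,\ldots,i_d}c_{i_1\ldots i_d}\bigotimes_jP_j\xi_{j,i_j}\in\FT.
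\]

Let $T_j$ be finite-rank contractions on $V_j$, except that $T_j=id$ at the exceptional index. By uniformity, $\mathbf T=\bigotimes_jT_j$ is a contraction on $\bV_D$. Along $\mathcal U$ we have $T_jx^n_{j,i}\to T_j^{**}\xi_{j,i}$, weakly at the exceptional index and in norm at all the others. The tensor product map is bounded, so $\mathbf T\bu_n$ converges weakly in $\bX$, along $\mathcal U$, to
\[
\bu_{\mathbf T}=\sum_{i_1,\ldots,i_d}c_{i_1\ldots i_d}\bigotimes_jT_j^{**}\xi_{j,i_j}.
\]
For every $\bw\in\bV_D$ it follows that
\[
\|\mathbf T\bw-\bu_{\mathbf T}\|\le\lim_{\mathcal U}\|\bw-\bu_n\|\le\delta+\|\bv-\bw\|.
\]
At each non-exceptional index, apply Lemma~\ref{plr} to the set formed by the $\xi_{j,i}$ and a basis of $U_j^{\min}(\bw)$. This gives a sequence of maps $\mathbf T$ for which $\mathbf T\bw\to\bw$ and $\bu_{\mathbf T}\to\bu$ in norm. Hence $\|\bw-\bu\|\le\delta+\|\bv-\bw\|$. Letting $\bw\to\bv$ gives $\|\bv-\bu\|\le\delta$. \qed
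\end{proof}

\begin{example}
The theorem applies to every uniform crossnorm on ${}_a\bigotimes_jL^{p_j}(\mu_j)$, with $1\le p_j\le\infty$ and $\mu_j$ $\sigma$-finite. The injective and projective norms are particular cases. It also applies to the Bochner space $L^1(\mu_1\otimes\cdots\otimes\mu_{d-1};W)$ for any reflexive space $W$.
\end{example}

\subsection{Necessity of the complementation}

The first lemma shows that a failure of complementation is detected by a single vector. Its proof uses the minimal left ideals of topological dynamics \cite{Ellis}.

\begin{lemma}\label{vector}
If $V$ is not $1$-complemented in its bidual, there is $\xi\in V^{**}$ such that $R\xi\notin V$ for every contraction $R$ on $V^{**}$ that is the identity on $V$.
\end{lemma}

\begin{proof}
These contractions form a semigroup $\mathcal S$. It is compact for pointwise weak$^*$ convergence, and each map $R\mapsto RR_0$ is continuous. By Zorn's lemma there is a minimal non-empty closed set $\mathcal J\subset\mathcal S$ with $\mathcal S\mathcal J\subset\mathcal J$. Fix $P\in\mathcal J$. By hypothesis there is $\zeta\in V^{**}$ with $\xi:=P\zeta\notin V$.

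For $R\in\mathcal S$, the set $\mathcal SRP$ is a closed left ideal contained in $\mathcal J$, so it equals $\mathcal J$. Hence $P=R'RP$ for some $R'\in\mathcal S$. If $R\xi$ belonged to $V$, we would get $\xi=R'R\xi=R\xi\in V$. \qed
\end{proof}

\begin{lemma}\label{rigid}
Let $V$ be a non-reflexive Banach space. There are $e\in V$ and $\kappa>0$ such that $\mathrm{dist}(e,\R x)\ge\kappa$ whenever $\|x\|=1$ and $id-\varphi(\cdot)x$ is a contraction for some non-zero $\varphi\in V^*$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of unit vectors $x$ for which such a $\varphi$ exists. We claim that one can arrange $\varphi(x)=1$. Indeed, $a=\varphi(x)/2$ lies in $[0,1]$, and $A=id-\frac12\varphi(\cdot)x$ is a contraction with
\[
A^n=id-\frac12\sum_{k=0}^{n-1}(1-a)^k\,\varphi(\cdot)x.
\]
These powers are bounded, so $a>0$. They then converge to the contraction $id-\varphi(\cdot)x/\varphi(x)$, which proves the claim.

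The normalised functionals have norm at most two, so weak$^*$ compactness shows that the symmetric set $Z$ is closed. By a theorem of James \cite{James}, a real normed space of dimension at least three in which every line is the kernel of a norm-one projection is an inner product space. Hence some unit vector $e$ is not in $Z$. It has positive distance from the union of the lines $\R x$, $x\in Z$. \qed
\end{proof}

\begin{theorem}\label{converse}
For a separable Banach space $V$ with the MAP, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $V$ is $1$-complemented in its bidual.
\item[(b)] For every reflexive space $W$ and every reasonable crossnorm on $V\otimes_aW$ that is uniform in the first direction, the elementary tensors are proximinal in the completion.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{uniform} shows that (a) implies (b). Suppose that (a) fails, and take $\xi$, $e$ and $\kappa$ from Lemmas~\ref{vector} and~\ref{rigid}.

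\emph{The norm.} Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces of $V$, with $\dim E_1\ge2$, whose union $E$ is dense. Put $G_n=E_n\oplus\R\xi$ and $G=E\oplus\R\xi$, with the norm of $V^{**}$. Let $W$ be the space of linear functionals $w$ on $G$ with
\[
\|w\|_W^2=\sum_{n\ge1}2^{-n}\|w|_{G_n}\|^2<\infty.
\]
It is a closed subspace of an $\ell^2$-sum of finite-dimensional spaces, so it is reflexive. It contains all bounded functionals on $G$. For a linear map $S:G\to V$ define
\[
\nu_n(S)=\min\{\|R\|:R\in\mathcal L(V^{**},V^{**}),\ R=S\text{ on }G_n\}
\]
and $\|S\|^2=\sum_{n\ge1}2^{-n}\nu_n(S)^2$. The minimum exists by the Hahn--Banach theorem and weak$^*$ compactness.

Identify $x\otimes w$ with the map $w(\cdot)x$. The Hahn--Banach theorem gives $\nu_n(x\otimes w)=\|x\|\,\|w|_{G_n}\|$, and hence $\|x\otimes w\|=\|x\|\,\|w\|_W$. Since $\nu_n(S)$ dominates the operator norm of $S|_{G_n}$, we have $\|\varphi\circ S\|_W\le\|\varphi\|\,\|S\|$ for $\varphi\in V^*$. So we have defined a reasonable crossnorm on $V\otimes_aW$. Replacing $R$ by $A^{**}R$ shows that $\nu_n(AS)\le\|A\|\nu_n(S)$, which is uniformity in the first direction.

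\emph{The tensor.} For $y\in V$ let $S_y:G\to V$ be the identity on $E$, with $S_y\xi=y$. Choose $\eta\in V^{***}$ vanishing on $V$ with $\eta(\xi)=1$. Then $S_y-S_{y'}=(y-y')\otimes\eta$ is elementary.

There are finite-rank operators $T_m$ on $V$ with $T_m=id$ on $E_m$ and $\|T_m\|\le1+1/m$. Indeed, take $T_m=A+(id-A)Q$, where $Q$ is a bounded projection onto $E_m$ and $A$ is a finite-rank contraction sufficiently close to the identity on $E_m$. Put $y_m=T_m^{**}\xi\in V$, so that $\|y_m\|\le2\|\xi\|$.

The finite-rank operator $T_m^{**}+\eta(\cdot)(y-y_m)$ agrees with $S_y$ on $G_m$. Its operator norm is at most $C_y=2+\|\eta\|(\|y\|+2\|\xi\|)$, so $\nu_m(S_y)\le C_y$ for all $m$. Its restriction to $G$ lies in $V\otimes_aW$, at distance at most $2^{1-m/2}C_y$ from $S_y$. Thus every $S_y$ belongs to the completion $\bX$. Moreover, $S_{y_m}=T_m^{**}$ on $G_m$, whence
\[
\|S_{y_m}\|^2\le(1+1/m)^2+2^{-m}C_{y_m}^2\longrightarrow1.
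\]
Fix $t>\|\xi\|/\kappa$ and put $\bv=S_{te}$. As $\bv-S_{y_m}$ is elementary, the distance from $\bv$ to the elementary tensors is at most one.

\emph{The distance is not attained.} Suppose that $S=\bv-x\otimes w$ satisfies $\|S\|\le1$, where $\|x\|=1$. The map $S$ fixes the non-zero subspace $E_1\cap\ker w$, so $\nu_n(S)\ge1$ for all $n$. Since $\sum_n2^{-n}=1$, every $\nu_n(S)$ equals one. A pointwise weak$^*$ cluster point of the minimising operators is a contraction $R$ on $V^{**}$ with $R=S$ on $G$.

In particular, $w$ is bounded on $E$. Its restriction to $E$ extends to some $\varphi\in V^*$, and
\[
R|_V=id-\varphi(\cdot)x,\qquad R\xi=te-w(\xi)x\in V.
\]
Lemma~\ref{vector} excludes $\varphi=0$. Lemma~\ref{rigid} now gives $\|\xi\|\ge\|R\xi\|\ge t\kappa$, contrary to the choice of $t$. \qed
\end{proof}

\begin{remark}
The norm constructed above is only shown to be uniform in the direction of $V$. We do not know whether uniform crossnorms suffice in Theorem~\ref{converse}(b). We also leave open whether the MAP can be omitted from Theorem~\ref{uniform}.
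\end{remark}

\section{On the best approximation in $L^p(\mu)$}\label{sec:Lp}

Let $(\Omega_j,\lambda_j)$ be probability spaces, with product $(\Omega,\lambda)$. In this section $V_j$ is the vector space of all measurable functions $\Omega_j\to\R$, and we write $\FT(\Omega)$ for $\FT(\bV_D)$. Regard a core as a multilinear form. By Lemma~\ref{alg}(c), $\FT(\Omega)$ consists of the functions
\[
c[f_1,\ldots,f_d](x)=c\big(f_1(x_1),\ldots,f_d(x_d)\big),
\]
with $c\in\mathcal C$ and $f_j:\Omega_j\to\R^{r_j}$ measurable. Errors will be measured with a $\sigma$-finite measure $\mu$ \emph{equivalent} to $\lambda$, that is, with the same null sets. The preceding methods may fail here even in a Hilbert space.

\begin{example}
Enumerate the rationals as $(q_k)$ and put $w(t)=1+\sum_k4^{-k}|t-q_k|^{-1}$. This function is finite almost everywhere, because $\sum_k2^{-k}|t-q_k|^{-1/2}$ is locally integrable. It is integrable on no interval. Let $d\mu=dx\,dy/w(x-y)$ on $[0,1]^2$.

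A product functional that is continuous for the norm of $L^2(\mu)$ has a Lebesgue density $\varphi(x)\psi(y)$ with $\iint\varphi(x)^2\psi(y)^2w(x-y)\,dx\,dy<\infty$. But for sets $A,B$ of positive measure,
\[
\iint_{A\times B}w(x-y)\,dx\,dy=\int w(t)\,|A\cap(B+t)|\,dt=\infty,
\]
since the last factor is continuous and not identically zero. So the only continuous product functional is zero.
\end{example}

A sequence $(f_n)$ of measurable maps from a probability space to $\R^m$ is \emph{tight} if the measure of $\{|f_n|>R\}$ tends to zero as $R\to\infty$, uniformly in $n$. Equivalently, $\sup_n\int\Phi(|f_n|)<\infty$ for some non-decreasing unbounded $\Phi:[0,\infty)\to[0,\infty)$. The next lemma transfers tightness from tensors to their factors. It uses cross approximation \cite{GTZ} at randomly chosen points.

\begin{lemma}\label{tight}
Let $(\bu_n)\subset\FT(\Omega)$ be tight. After passing to a subsequence, there are $c\in\mathcal C$ and tight sequences $f_j^n:\Omega_j\to\R^{r_j}$ such that $\bu_n-c[f_1^n,\ldots,f_d^n]\to0$ in measure.
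\end{lemma}

\begin{proof}
Write points of $\Omega$ as $(s,y)\in\Omega_1\times\Omega'$, and $\lambda=\lambda_1\otimes\lambda'$. Define functions on $\Omega^k$ by $\Delta_n^k=\det[\bu_n(s_i,y_l)]_{i,l=1}^k$, with $\Delta_n^0=1$. Since $\Delta_n^{r_1+1}=0$, there is $k\le r_1$ such that $\Delta_n^{k+1}$ tends to zero in measure and $\Delta_n^k$ does not. If $k=0$, then $\bu_n\to0$ in measure and we take $c=0$. Otherwise, along a subsequence, $|\Delta_n^k|\ge\delta$ on a set of measure at least $\delta$, for some $\delta>0$.

Choose $\Phi$ as above for $(\bu_n)$, and put $\varepsilon_n=\frac1n+\int\min\{1,|\Delta_n^{k+1}|\}$, which tends to zero. Consider on $\Omega^k$ the function
\begin{align*}
H_n={}&\sum_{i,l}\Phi(|\bu_n(s_i,y_l)|)+\sum_l\int\Phi(|\bu_n(s,y_l)|)\,d\lambda_1(s)\\
&+\sum_i\int\Phi(|\bu_n(s_i,y)|)\,d\lambda'(y)+\frac1{\varepsilon_n}\int\min\{1,|\Delta_n^{k+1}|\}\,d\lambda(s_{k+1},y_{k+1}).
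\end{align*}
Its integral is bounded by a constant $C>0$ independent of $n$. By Markov's inequality we can choose points $(s_i,y_i)_{i\le k}$, depending on $n$, at which $|\Delta_n^k|\ge\delta$ and $H_n\le2C/\delta$.

At these points the matrices $M_n=[\bu_n(s_i,y_l)]$ and their inverses are bounded. The rows $a_n(s)=(\bu_n(s,y_l))_l$ and the columns $b_n(y)=(\bu_n(s_i,y))_i$ are tight. With $(s_{k+1},y_{k+1})=(s,y)$, the Schur complement formula gives
\[
\bu_n(s,y)-a_n(s)M_n^{-1}b_n(y)=\Delta_n^{k+1}/\det M_n.
\]
The right-hand side tends to zero in measure, by the bound on the last term of $H_n$.

Put $f_1^n=a_nM_n^{-1}$ and $\tilde\bu_n(i,y)=\bu_n(s_i,y)$, padded with zeros for $k<i\le r_1$. Then $(f_1^n)$ is tight. By Lemma~\ref{alg}(a), $(\tilde\bu_n)$ is a tight sequence in $\FT(\{1,\ldots,r_1\}\times\Omega')$, where the finite set carries the uniform measure.

Repeat the construction for $\tilde\bu_n$ in the second variable, and so on. At each step the new error is multiplied by the tight factors already found, so it still tends to zero in measure. If $k=0$ occurs at some step, then $\bu_n\to0$ in measure. Otherwise we reach, after $d$ steps, a tight sequence on a finite set. This is a bounded sequence in $\mathcal C$, and we replace it by the limit $c$ of a subsequence. \qed
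\end{proof}

The factors $f_j^n$ may oscillate, but they do so independently of one another. We pass to randomised factors and then fix the random parameters, as is done for team decision problems in \cite{GYBL}.

\begin{theorem}\label{loss}
Let $\mu$ be $\sigma$-finite and equivalent to $\lambda$. Let $\ell:\Omega\times\R\to[0,\infty)$ be measurable in $x$ and continuous in $t$, with $\ell(x,t)\to\infty$ as $|t|\to\infty$ for each $x$. Then
\[
J(\bu)=\int_\Omega\ell(x,\bu(x))\,d\mu(x)
\]
attains its infimum on $\FT(\Omega)$.
\end{theorem}

\begin{proof}
Absorbing the positive density into $\ell$, we may assume that $\mu=\lambda$. We may also assume that the infimum $J_0$ is finite. Let $(\bu_n)$ be a minimising sequence with $J(\bu_n)\le J_0+1$. The measurable functions $m_R(x)=\inf_{|t|\ge R}\ell(x,t)$ increase to infinity with $R$, and for every $K>0$,
\[
\lambda(|\bu_n|\ge R)\le\lambda(m_R\le K)+(J_0+1)/K.
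\]
So $(\bu_n)$ is tight. Apply Lemma~\ref{tight} and write $f^n(x)=(f_j^n(x_j))_j\in\R^m$, where $m=\sum_jr_j$. Along a subsequence, $\bu_n-c(f^n)\to0$ almost everywhere.

By the compactness theorem for Young measures \cite{Balder}, tightness gives a further subsequence and probability kernels $\sigma^j$ from $\Omega_j$ to $\R^{r_j}$ such that
\[
\int g\,h(f_j^n)\,d\lambda_j\longrightarrow\int g(s)\int h\,d\sigma^j_s\,d\lambda_j(s)
\]
for all $g\in L^1(\lambda_j)$ and $h\in C_0(\R^{r_j})$. Put $\sigma_x=\bigotimes_j\sigma^j_{x_j}$. By Fubini's theorem,
\begin{equation}\label{young}
\int H(x,f^n(x))\,d\lambda(x)\longrightarrow\iint H(x,z)\,d\sigma_x(z)\,d\lambda(x)
\end{equation}
for $H(x,z)=\prod_jg_j(x_j)h_j(z_j)$. Such functions span a dense subspace of $L^1(\lambda;C_0(\R^m))$, and both sides of \eqref{young} are functionals of norm at most one on that space. Hence \eqref{young} holds on all of it.

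Let $\chi_k:[0,\infty)\to[0,1]$ be continuous functions of compact support increasing to one, and put $\ell_k(x,t)=\min\{k,\ell(x,t)\}\chi_k(|t|)$. This function is bounded, and uniformly continuous in $t$ for each $x$. By dominated convergence, $\ell_k(\cdot,\bu_n)-\ell_k(\cdot,c(f^n))\to0$ in $L^1(\lambda)$. Apply \eqref{young} to $H(x,z)=\ell_k(x,c(z))\chi_k(|z|)$, and then let $k\to\infty$. Monotone convergence yields
\begin{equation}\label{relaxed}
\iint\ell(x,c(z))\,d\sigma_x(z)\,d\lambda(x)\le J_0.
\end{equation}

There are measurable maps $\gamma_j:\Omega_j\times[0,1]\to\R^{r_j}$ such that $\gamma_j(s,\cdot)$ has law $\sigma_s^j$ under Lebesgue measure for each $s$ \cite[Lemma 3.22]{Kallenberg}. For $\omega\in[0,1]^d$ put
\[
\bu_\omega=c[\gamma_1(\cdot,\omega_1),\ldots,\gamma_d(\cdot,\omega_d)]\in\FT(\Omega).
\]
For fixed $x$, the vector $(\gamma_j(x_j,\omega_j))_j$ has law $\sigma_x$. By Tonelli's theorem, the left-hand side of \eqref{relaxed} equals $\int_{[0,1]^d}J(\bu_\omega)\,d\omega$. Since $J(\bu_\omega)\ge J_0$ for every $\omega$, almost every $\bu_\omega$ is a minimiser. \qed
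\end{proof}

\begin{corollary}\label{Lp}
Let $\mu$ be $\sigma$-finite and equivalent to $\lambda$, and let $0<p\le\infty$. Every $\bv\in L^p(\mu)$ has a best approximation in $\FT(\Omega)\cap L^p(\mu)$. If $\mu=\bigotimes_j\mu_j$ with $\sigma$-finite $\mu_j$, this set is $\FT({}_a\bigotimes_jL^p(\mu_j))$.
\end{corollary}

\begin{proof}
For $p<\infty$ take $\ell(x,t)=|\bv(x)-t|^p$. For $p=\infty$ let $\delta$ be the distance from $\bv$ to the set, and apply the theorem to the measure $\lambda$ and to $\ell(x,t)=\max\{|\bv(x)-t|-\delta,0\}$. The infimum is zero, and a minimiser is a best approximation.

For the last assertion, identify functions that agree almost everywhere. Write $\bu\in\FT(\Omega)\cap L^p(\mu)$ as $\sum_{i=1}^ka_i(x_j)b_i(y)$ with $k$ minimal. The $b_i$ are linearly independent, so the vectors $(b_i(y))_i$ span $\R^k$ as $y$ ranges over any set of full measure. Almost every section $\bu(\cdot,y)$ lies in $L^p(\mu_j)$, and hence so does each $a_i$. Thus $U_j^{\min}(\bu)\subset L^p(\mu_j)$ for all $j$. The reverse inclusion of sets is clear. \qed
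\end{proof}

Neither of the two absolute continuity relations between $\mu$ and $\lambda$ can be omitted, even for $d=p=2$ and rank one.

\begin{example}
For $\mu\ll\lambda$ alone, there is the familiar example of a missing entry (see \cite{GG}). Let $\mu$ be uniform on $\{0,1\}^2\setminus\{(1,1)\}$, with $\bv(0,0)=0$ and $\bv(0,1)=\bv(1,0)=1$. Then $\bv$ is the limit of $(\varepsilon,1)\otimes(1,\varepsilon^{-1})$ as $\varepsilon\to0$, but it is not equal $\mu$-almost everywhere to an elementary tensor.

For $\lambda\ll\mu$ alone, let $\mu$ be the sum of Lebesgue measure on $[0,1]^2$ and the image of Lebesgue measure under $x\mapsto(x,x)$. Let $\bv=1$ on the diagonal and $\bv=-\min\{x,y\}$ elsewhere. The operator $K$ on $L^2(0,1)$ with kernel $\min\{x,y\}$ is compact, positive and injective, and $\|K\|\le1$. An elementary tensor in $L^2(\mu)$ can be written as $f\otimes g$ with $\|f\|_2=\|g\|_2$. Put $f=a+b$ and $g=a-b$, so that $a\perp b$, and let $A=\|a\|_2^2$ and $B=\|b\|_2^2$. Then
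\begin{align*}
\|\bv-f\otimes g\|^2&=\tfrac16+2\langle Kf,g\rangle+\|f\|_2^2\|g\|_2^2+\|1-fg\|_2^2\\
&\ge\tfrac16+2\langle Ka,a\rangle-2B+(A+B)^2+(1-A+B)^2\\
&\ge\tfrac23+2\langle Ka,a\rangle+2B^2.
\end{align*}
The last expression exceeds $2/3$ unless $a=b=0$, in which case the squared error is $7/6$. If $f=g$ is the $n$-th Rademacher function divided by $\sqrt2$, the squared error tends to $2/3$. So $\bv$ has no best approximation.
\end{example}

\end{document}
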